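# THE PRICE OF DISTANCE WEIGHTING UNDER RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy global optimization the conditional mean of a Gaussian model is often replaced by a distance-weighted mean. This paper studies the largest factor, over all designs of $k$ points in a convex set, by which the replacement increases the mean square error at a given point. For a Matérn model of smoothness $\nu\ne1$ and a fixed positive noise level, the order of this factor is found for every nonincreasing weight function chosen independently of the design. If $\nu<1$, the least possible order is $k^{1/3}$. For regularized Shepard weights with a fixed exponent it is $k^{(3-\sqrt5)/2}$, and the best exponent is $2\nu$ times the golden ratio. The optimal orders are also found for $\nu>1$; Shepard's weights attain them exactly when $\nu\ge2$. For $\nu<1$, a nonincreasing kernel with a design-dependent bandwidth can keep the factor bounded if and only if its support is bounded.

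**Key words:** global optimization, random noise, Shepard's formula, kriging, worst-case efficiency.

**1. Introduction. Statement of the problem.** Statistical algorithms of global optimization select each new point from the conditional mean and variance of a Gaussian random function. Both require the solution of a linear system. Katkauskaitė (1990) removed this step for noisy observations by using a weighted mean with a regularized form of the weights of Shepard (1968). She supported the replacement by axioms and by an asymptotic argument on a fixed lattice. Related replacements appear in Bemporad (2020), Zhu et al. (2025) and Bafna et al. (2025). An optimization algorithm places its points very unevenly. It is therefore natural to ask how much accuracy the replacement can cost on an arbitrary design, and which weights cost least.

Earlier results on weighted means mostly concern regular designs. Farwig (1986) found the convergence rates of Shepard's formula for exact data. With noise, kernel means attain the optimal rates for rough functions (Stone, 1980), even when they interpolate (Belkin et al., 2019). The closest negative result is due to Fan (1992). He showed that over twice differentiable functions the Nadaraya–Watson mean has minimax efficiency zero, because its bias involves the derivative of the design density. Weights adapted to a given design were studied by Sacks and Ylvisaker (1978), Gaïffas (2005) and Anava and Levy (2016). These works do not determine the worst-case loss of a given weight function or the weight function that minimizes it. Both are found here, up to constant factors.

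Let $A\subset R^n$ be a compact convex set with more than one point. Fix any $x\in A$, and choose the unit of length so that $\max_{y\in A}|y-x|=1$. Then $A$ contains a segment $y(h)=x+he$, $0\le h\le1$, $|e|=1$.

Let $\xi$ be a centred, stationary, isotropic Gaussian function on $R^n$. Assume that its covariance does not increase with distance and that its spectral density satisfies

$$S(\omega)\asymp(1+|\omega|)^{-2\nu-n},\qquad \nu>0,\quad \nu\ne1 .$$

The Matérn models satisfy these assumptions, and $\nu=1/2$ gives the exponential covariance. The value $\nu=1$, where logarithms appear, is excluded.

The observations are $\eta_i=\xi(x_i)+\varepsilon_i$, $i=\overline{1,k}$. The errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $\xi$. The design $x_1,\dots,x_k\in A$ is nonrandom and may contain repetitions. Denote by $m_k$ and $s_k$ the conditional mean and variance of $\xi(x)$, and by $\mathrm M$ the expectation.

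Following Katkauskaitė (1990), consider three nested classes of extrapolators:

$$\overline m_k=\sum_{i=1}^k v_i\eta_i,\qquad v_i\ge0,\quad \sum_{i=1}^k v_i=1, \tag{1}$$

$$v_i=d_k(|x-x_i|)\Big/\sum_{j=1}^k d_k(|x-x_j|), \tag{2}$$

$$d_k(h)=(h+c_k)^{-l},\qquad c_k>0,\quad l>0 . \tag{3}$$

In (1) the weights may depend on the whole design. In (2) the function $d_k$ is nonnegative and nonincreasing, with $d_k(0)>0$. It may depend on $k$ and on the model, but not on the design. If the denominator in (2) vanishes, equal weights are used. In (3) the exponent $l$ does not depend on $k$.

Put $E_k=\mathrm M(\overline m_k-\xi(x))^2$ and define the *loss*

$$L_k=\sup_{x_1,\dots,x_k\in A}\frac{E_k}{s_k}=1+\sup_{x_1,\dots,x_k\in A}\frac{\mathrm M(\overline m_k-m_k)^2}{s_k}.$$

The second expression measures the error of the replacement in units of the conditional variance. This is the scale on which the mean enters the expected improvement.

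In each class the least loss turns out to have the exact order of a power of $k$. Some of the exponents are shown in the table.

| Class | $\nu<1$ | $\nu=3/2$ | $\nu\ge2$ |
|---|---|---|---|
| (1) | $0$ | $1/3$ | $1-1/\nu$ |
| (2) | $1/3$ | $18/43$ | $1-1/\nu$ |
| (3) | $(3-\sqrt5)/2$ | $(4-\sqrt7)/3$ | $1-1/\nu$ |

The results concern extrapolation when all points of $A$ are admissible. Nothing is claimed about a fixed finite lattice or about the convergence rate of a minimization algorithm.

**2. The loss of a given weight function.** Denote

$$\alpha=2\min(\nu,1),\quad \mu=\max(\nu,1),\quad q=\lfloor\nu\rfloor+1,\quad t_i=|x-x_i|^\alpha .$$

Thus $\alpha\mu=2\nu$ and $0\le t_i\le1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $n$, $S$, $\sigma$, and on a fixed exponent or kernel when one is specified. They do not depend on $k$ or on the design.

**Lemma.** The following bounds hold with constants independent of $\sigma$.

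(a) If $0<\theta\le1$ and at most $N$ observations have $t_i<\theta$, then $s_k\gtrsim(\theta^{-\mu}+N/\sigma^2)^{-1}$.

(b) If each of $y(h),y(2h),\dots,y(qh)$ is observed at least $p\ge1$ times, then $s_k\lesssim h^{2\nu}+\sigma^2/p$.

(c) For any weights (1),

$$E_k\lesssim\Big(\sum v_i\sqrt{t_i}\Big)^2+\sigma^2\sum v_i^2 .$$

If the design lies on the segment $y(\cdot)$, then for every $\theta>0$

$$E_k\gtrsim\theta\Big(\sum_{t_i\ge\theta}v_i\Big)^2+\sigma^2\sum v_i^2 .$$

**Proof.** Part (a) uses the test function argument of Pitt (1978). Take a smooth $\psi_0$ with $0\le\psi_0\le1$ and $\psi_0(0)=1$, vanishing outside the open unit ball. Put $h=\theta^{1/\alpha}$ and $\psi(y)=\psi_0((y-x)/h)$. A change of variables gives

$$\|\psi\|^2:=(2\pi)^{-2n}\int|\widehat\psi|^2S^{-1}d\omega\lesssim h^{-2\nu}=\theta^{-\mu}.$$

For any real $w_i$, Fourier inversion and the Cauchy–Schwarz inequality yield

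$$\Big|1-\sum w_i\psi(x_i)\Big|\le\|\psi\|\Big\{\mathrm M\Big(\xi(x)-\sum w_i\xi(x_i)\Big)^2\Big\}^{1/2}.$$

Also $|\sum w_i\psi(x_i)|\le(N\sum w_i^2)^{1/2}$. Add these bounds and apply Cauchy–Schwarz again:

$$1\le\big(\|\psi\|^2+N/\sigma^2\big)\,\mathrm M\Big(\xi(x)-\sum w_i\eta_i\Big)^2 .$$

Since $m_k$ is linear in the observations, (a) follows.

For (b), the difference $\sum_{j=0}^q(-1)^j\binom qj\xi(y(jh))$ has variance

$$\int|1-e^{ih\omega\cdot e}|^{2q}S(\omega)\,d\omega\lesssim h^{2\nu}\int\min(|u|,2)^{2q}|u|^{-2\nu-n}du .$$

The last integral is finite because $q>\nu$. Predict $\xi(x)$ by setting this difference to zero and replacing each $\xi(y(jh))$, $j\ge1$, by the average of its observations. This gives (b).

For (c), put $\rho(h)=\mathrm M(\xi(y(h))-\xi(x))^2$. This function is nondecreasing, and the spectral representation gives $\rho(h)\asymp h^\alpha$ on $[0,1]$. We have

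$$E_k=\mathrm M\Big(\sum v_i(\xi(x_i)-\xi(x))\Big)^2+\sigma^2\sum v_i^2 .$$

The upper bound is Minkowski's inequality. For $h\le h'$, the increments from $x$ to $y(h)$ and to $y(h')$ have covariance

$$\tfrac12\big(\rho(h)+\rho(h')-\rho(h'-h)\big)\ge\tfrac12\rho(h).$$

Expanding the square gives the lower bound. ∎

Two constructions will be used repeatedly.

The *effective size* of a design is the largest integer $N\le k$ such that at least $N$ observations have $t_i\le N^{-1/\mu}$. The value $N=1$ always qualifies. At most $N$ observations have $t_i<(N+1)^{-1/\mu}$, so by the Lemma

$$s_k\gtrsim1/N,\qquad E_k\lesssim1 . \tag{4}$$

Let $N_0=\max(2q,q^{2\nu})$. For real $N\ge N_0$, a *block of size* $N$ consists of $\lfloor N/(2q)\rfloor$ observations at each of the points $y(jN^{-1/(2\nu)})$, $j=\overline{1,q}$. It has at most $N/2$ observations, all with $t_i\ge N^{-1/\mu}$. By part (b), every design containing it has $s_k\lesssim1/N$.

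Write $D(t)=d_k(t^{1/\alpha})$. For $1\le R\le k$ consider the conditions

$$D(0)\le R\,D(R^{-1/\mu}), \tag{5}$$

$$kt\,D(t)\le R\,D\big((t/R)^{1/\mu}\big)\qquad\text{for all } R/k\le t\le1 . \tag{6}$$

Condition (5) prevents one noisy observation from outweighing many good ones. Condition (6) prevents a distant cluster from outweighing a near one. Let $R_k(D)$ be the infimum of the numbers $R\in[1,k]$ satisfying both, and put $R_k(D)=k$ if there are none.

**Theorem 1.** For the weights (2), $L_k\asymp R_k(D)$, with constants independent of $d_k$.

**Proof.** By (4), $L_k\lesssim k$ always. Suppose that $R$ satisfies (5) and (6), and take a design of effective size $N$. If $N\le R$, then (4) gives $E_k/s_k\lesssim R$.

Let $N>R$ and put $\tau=R/N$. The denominator in (2) is at least $ND(N^{-1/\mu})$, which by (5) and monotonicity is at least $ND(0)/R$. Hence

$$\sum v_i^2\le\max v_i\le\tau .$$

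If $t_i>\tau$, then $t_i>R/k$ and $t_i/R>1/N$. So (6) gives $kt_iD(t_i)\le R\,D(N^{-1/\mu})$, and therefore

$$v_i\le\frac{\tau}{kt_i}\qquad\text{whenever } t_i>\tau . \tag{7}$$

Each such observation contributes at most $\sqrt\tau/k$ to $\sum v_i\sqrt{t_i}$. The others together contribute at most $\sqrt\tau$. By part (c), $E_k\lesssim R/N$, and (4) yields $E_k/s_k\lesssim R$.

For the converse, since $L_k\ge1$, it suffices to show that $L_k\gtrsim R$ whenever $N_0\le R<R_k(D)$. For such $R$ one of the two conditions fails.

Suppose that (5) fails. Place one observation at $x$, a block of size $R$, and the remaining observations at $y(1)$. The unnormalized weight of the block is at most $\frac R2D(R^{-1/\mu})<\frac12D(0)$, so its share is less than $1/3$. Either the observation at $x$ or the group at $y(1)$ then has a share of at least $1/3$. Part (c) gives $E_k\gtrsim1$ in both cases, while $s_k\lesssim1/R$.

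Suppose that (6) fails at $t$. Put $N=R/t$, so that $R\le N\le k$ and $kD(t)>ND(N^{-1/\mu})$. Place a block of size $N$, and put the remaining observations at $y(t^{1/\alpha})$. There are at least $k/2$ of these, so they outweigh the block. Part (c) gives $E_k\gtrsim t=R/N$, while $s_k\lesssim1/N$. ∎

Multiplying $D$ by a constant does not change $R_k(D)$. Moreover, let $D\le D'\le CD$, with both functions nonincreasing. If one of them satisfies (5) and (6) with $R$, then the other satisfies them with $CR$, provided $CR\le k$. So comparable weight functions have comparable losses.

**3. The optimal weight function and the optimal Shepard weights.** Denote

$$e_j=\mu^{-1}+\dots+\mu^{-j},\qquad r=\sup_{J\ge1}\frac{J}{J+1+e_1+\dots+e_J}.$$

**Theorem 2.** The least loss in the class (2) is of order $k^r$. It is attained by

$$D(t)=\prod_{j=0}^{\infty}\min\Big\{1,\frac{R}{k\,\phi^j(t)}\Big\},\qquad R=k^r,\quad \phi(t)=(t/R)^{1/\mu}, \tag{8}$$

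where $\phi^j$ is the $j$-th iterate of $\phi$ and $D(0)=1$.

**Proof.** Let any $D$ and $R$ satisfy (5) and (6). Put $\theta_j=R^{-e_j}$, so that $\theta_{j+1}=(\theta_j/R)^{1/\mu}\le\theta_j$. Then

$$D(\theta_j)\le\frac{R^{1+e_j}}{k}\,D(\theta_{j+1}).$$

For $\theta_j\ge R/k$ this is (6). For $\theta_j<R/k$ the factor exceeds one, and the inequality follows from monotonicity. Combining these inequalities with (5), we obtain for every $J$

$$D(0)/R\le D(\theta_1)\le k^{-J}R^{\,J+e_1+\dots+e_J}D(0).$$

Hence $R\ge k^r$, and so $R_k(D)\ge k^r$.

Now take $R=k^r$ and the function (8). It is nonincreasing and satisfies

$$D(t)=\min\{1,R/(kt)\}\,D(\phi(t)),$$

which gives (6). Since $e_j$ increases with $j$, the factors smaller than one in the next product come first:

$$D(R^{-1/\mu})=\prod_{j\ge1}\min\Big\{1,\frac{R^{1+e_j}}k\Big\}=\inf_{J\ge0}k^{-J}R^{\,J+e_1+\dots+e_J}\ge\frac1R .$$

The last inequality follows from the definition of $r$. Thus (5) holds, and Theorem 1 completes the proof. ∎

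For $\nu<1$ we have $e_j=j$ and

$$r=\max_J\frac{2J}{(J+1)(J+2)}=\frac13 .$$

Only two factors remain in (8), so an optimal weight function is

$$d_k(h)=\frac1{(h^{2\nu}+k^{-2/3})(h^{2\nu}+k^{-1/3})}.$$

For $\nu=3/2$ the supremum is attained at $J=2$ and equals $18/43$. For any $\mu>1$,

$$1+\sum_{j\le J}e_j=\frac J{\mu-1}+1-\frac{1-\mu^{-J}}{(\mu-1)^2}.$$

Hence $r=1-1/\nu$ for $\nu\ge2$, and $r>1-1/\nu$ for $1<\nu<2$.

For rough models the lower bound requires neither monotone nor radial weights, and it does not weaken as the noise decreases.

**Theorem 3.** Let $\nu<1$. Let $v_i$ be proportional to $d_k(x,x_i)$, where $d_k\ge0$ is any function that is independent of the design and has $d_k(x,x)>0$. Then $L_k\gtrsim k^{1/3}$, with a constant independent of $d_k$ and of $\sigma\in(0,1]$.

**Proof.** We may assume $k\ge8$. Put $N=\lceil k^{1/3}\rceil$ and $z=y(h)$, where $h^\alpha=\sigma^2/N$.

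Suppose first that $Nd_k(x,z)\le d_k(x,x)$. Place one observation at $x$, $N$ at $z$ and the rest at $y(1)$. Those at $z$ carry at most half of the weight. The Lemma gives $E_k\gtrsim\sigma^2$ and $s_k\lesssim\sigma^2/N$, so $L_k\gtrsim N$.

Otherwise place $p=\lfloor k/(2N)\rfloor$ observations at $x$ and the rest at $z$. Those at $z$ now carry at least half of the weight. Hence $E_k\gtrsim\sigma^2/N$, while $s_k\le\sigma^2/p$. So $L_k\gtrsim k/N^2$. ∎

This loss is caused by the noise. Indeed, let $\sigma=0$, $\nu<1$ and $\theta=\min t_i>0$. Take the weights $D(t)=t^{-1/2-\log_2k}$. Then $v_i\sqrt{t_i}\le\sqrt\theta/k$ whenever $t_i>2\theta$, so $E_k\lesssim\theta$. Part (a) with $N=0$ gives $s_k\gtrsim\theta$. Thus with exact observations distance weights can have bounded loss.

We turn to Shepard's weights. Denote $\lambda=l/\alpha$ and

$$g(\lambda)=\max\Big\{1-\frac1\mu,\ \ \frac1{1+1/\mu+1/\lambda},\ \ \frac1{1+\lambda/\mu}\Big\}.$$

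**Theorem 4.** For the weights (3) with fixed $l$, uniformly in $c_k>0$,

$$L_k\asymp\min\Big\{k,\ \ c_k^{-2\nu l/(2\nu+l)}+kc_k^{\min(\alpha,l)}+k^{2\nu/(2\nu+l)}+k^{1-1/\mu}\Big\}. \tag{9}$$

The least loss over $c_k$ is of order $k^{g(\lambda)}$.

**Proof.** We may replace (3) by the comparable function $D(t)=\max(t,u)^{-\lambda}$, where $u=\min(c_k,1)^\alpha$. Condition (5) then reads

$$R\ge u^{-\lambda\mu/(\lambda+\mu)}.$$

If $u>R/k$, condition (6) fails at $t=u$. So $R\ge ku$ is necessary. When it holds, (6) is equivalent to the pair of inequalities

$$kt^{1-\lambda}u^\lambda\le R,\qquad kt^{1-\lambda}(t/R)^{\lambda/\mu}\le R,\qquad R/k\le t\le1 . \tag{10}$$

The left-hand sides are powers of $t$, so only the endpoints need checking. The first inequality amounts to $R\ge ku$ and $R\ge ku^\lambda$. The second amounts to $R\ge k^{1-1/\mu}$ and $R\ge k^{\mu/(\lambda+\mu)}$. Theorem 1 now gives (9).

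The requirements $u\ge R^{-1/\lambda-1/\mu}$ and $u\le R/k$ force $R^{1+1/\lambda+1/\mu}\ge k$. Together with the two requirements that do not involve $u$, this gives $R\ge k^{g(\lambda)}$. Conversely, $R=k^{g(\lambda)}$ and $u=R^{-1/\lambda-1/\mu}$ satisfy all the requirements; in particular $ku^\lambda=kR^{-1-\lambda/\mu}\le1$. ∎

**Corollary.** Let $\lambda_*=(1+\sqrt{1+4\mu})/2$. The least exponent of the loss in the class (3) is $1-1/\max(\mu,\lambda_*)$. For $\nu<2$ it is attained only at $l=\alpha\lambda_*$, where one may take $c_k=k^{-1/l}$. It equals the optimal exponent $r$ if and only if $\nu\ge2$.

**Proof.** The second term in $g$ increases with $\lambda$ and the third decreases. They meet when $\lambda(\lambda-1)=\mu$, that is, at $\lambda_*$, and their common value is $1-1/\lambda_*$. For $\mu\ge2$ we have $\lambda_*\le\mu$, so the least exponent is $1-1/\mu=r$.

Let $\mu<2$, so that $\mu<\lambda_*<2$. At $\lambda=\lambda_*$ the value of $u$ chosen above is $k^{-1/\lambda_*}$, which means $c_k=k^{-1/l}$. Put $a=\lambda_*/\mu=1/(\lambda_*-1)$. To prove $r<1-1/\lambda_*$, we must show that

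$$\inf_J J^{-1}(1+e_1+\dots+e_J)>a .$$

The limit of this expression is $\lim e_j$, which exceeds $a$. So it suffices to show that $\sum_j(a-e_j)_+<1$.

The sequence $e_j+\lambda_*\mu^{-j-1}$, with $e_0=0$, starts at $a$. Its increments $\mu^{-j}(1+a-\lambda_*)$ are positive because $\lambda_*<2$. Since $\mu^{-j-1}=e_{j+1}-e_j$ and $\lambda_*>1$, every $j\ge1$ with $e_j<a$ satisfies

$$a-e_j<\lambda_*\big(\min(e_{j+1},a)-e_j\big).$$

The right-hand sides sum to $\lambda_*(a-e_1)=1$. ∎

For $\nu<1$ the number $\lambda_*$ is the golden ratio. With the exponential covariance, the best weights (3) therefore have $l=(1+\sqrt5)/2$ in every dimension. For $n\ge2$, the restriction $l>n$ of Katkauskaitė (1990) excludes this value. It leads instead to the exponent $l/(2l+1)>2/5$.

**4. Construction of design-dependent weights.** It remains to see how much of the loss disappears when the weights may use the design. Define $B$ by

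$$v_i=\big(B-|x-x_i|^{2\nu}\big)_+,\qquad\sum_{i=1}^k v_i=1 . \tag{11}$$

The number $B$ is unique and is found by sorting the distances. The weights are continuous in the design and do not depend on the order of the observations. They are a variant of the weights of Sacks and Ylvisaker (1978) and Anava and Levy (2016). Part (i) below is the benchmark for the preceding results.

**Theorem 5.** (i) The least loss in the class (1) is of order $k^{1-1/\mu}$, and it is attained by (11). If $\nu<1$, then $B\asymp s_k$ on all designs.

(ii) If $c_k$ in (3) may be any function of the design, the least loss for fixed $l$ is of order $k^{1-1/\mu}+k^{2\nu/(2\nu+l)}$.

(iii) Let $\nu<1$. Let $K\ge0$ be nonincreasing on $[0,\infty)$, with $K(z_0)>0$ for some $z_0>0$. Weights proportional to $K(|x-x_i|/c)$ have $\sup_kL_k<\infty$ for some design-dependent $c>0$ if and only if $K$ has bounded support.

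**Proof.** (i) We have $1/k\le B\le2$ and $\sum v_i^2\le B$. Also $t_i\le B^{1/\mu}$ whenever $v_i>0$. Hence $E_k\lesssim B^{1/\mu}+B$.

At most $2/B$ observations have $t_i^\mu<B/2$, since each of them has weight above $B/2$. Part (a) of the Lemma gives $s_k\gtrsim B$. Thus $L_k\lesssim k^{1-1/\mu}$, and for $\mu=1$ we get $B\lesssim s_k\le E_k\lesssim B$.

For the lower bound, take $k\ge N_0$, a block of size $k$, and the remaining observations at $y(1)$. Then $s_k\lesssim1/k$, while $E_k\gtrsim k^{-1/\mu}$ for all weights (1).

(ii) Put $R=\max\{k^{1-1/\mu},k^{\mu/(\lambda+\mu)}\}$. For a design of effective size $N$ choose $c_k=N^{-1/(2\nu)}$. Then

$$v_i\lesssim N^{-1}\min\{1,(N^{-1/\mu}/t_i)^\lambda\},$$

so $\sum v_i^2\lesssim1/N$. If $N\le R$, use (4). If $N>R$ and $t_i>R/N$, then $N^{-1/\mu}<(t_i/R)^{1/\mu}$. The second inequality in (10) holds for this $R$, and it gives (7) up to a constant. As in Theorem 1, $L_k\lesssim R$.

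For the lower bound, let $k$ be large and put $N=k^{\mu/(\lambda+\mu)}$ and $h=N^{-1/(2\nu)}$. Take a block of size $N$ and the remaining observations at $y(1)$. For every $c_k$,

$$d_k(1)/d_k(h)\ge h^l=N/k .$$

So the group at $y(1)$ outweighs the block. Hence $E_k\gtrsim1$ and $L_k\gtrsim N$. The bound $L_k\gtrsim k^{1-1/\mu}$ follows from (i).

(iii) Let $K$ have bounded support. For effective size $N$ choose $c=N^{-1/(2\nu)}/z_0$. Then $v_i\lesssim1/N$, and $t_i\lesssim1/N$ whenever $v_i>0$. So $E_k\lesssim1/N\lesssim s_k$.

Let $K$ be positive everywhere. Fix $N\ge N_0$ and put $h=N^{-1/(2\nu)}$. Take one observation at $x$, a block of size $N$, and the rest at $y(1)$. If $K(h/c)\le K(0)/N$, the share of the block is at most $1/3$.

Otherwise $K(1/c)$ is bounded below by a positive number depending only on $K$ and $h$. This is clear if $\inf K>0$; if $\inf K=0$, it holds because $h/c$ is then bounded. So the share of the block is again at most $1/3$ for all large $k$.

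In both cases $E_k\gtrsim1$ and $s_k\lesssim1/N$. Since $N$ is arbitrary, $L_k\to\infty$. ∎

Thus for $\nu<1$ the weights (11) and the number $B$ give both the error and the variance to within constant factors, without matrix inversion. By contrast, the variance estimate of Katkauskaitė (1990) equals $\frac12\sum v_i\rho(|x-x_i|)$. It vanishes when all observations are made at $x$, although $s_k>0$ on that design.

The results for $\nu<1$ also hold without a Gaussian model of the objective function. Let $0<\nu\le1$, $\alpha=2\nu$ and $\mu=q=1$. Let $E_k$ be the maximal mean square error over functions with $|f(y)-f(z)|\le|y-z|^\nu$, and let $s_k$ be the minimax risk at $x$ for the given design. The Lemma remains true. Part (b) follows by averaging, and in part (c) the extremal function is $|y-x|^\nu$. Part (a) follows from Le Cam's two-point bound applied to

$$\pm b\big(1-|y-x|^\nu/\sqrt\theta\big)_+,\qquad b^2=(\theta^{-1}+N/\sigma^2)^{-1},$$

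for which the two laws of the data have Kullback–Leibler divergence at most $2$. The proofs of Theorems 1–5 then apply unchanged. In particular, for Lipschitz functions the least loss of distance weighting is of order $k^{1/3}$, and the best Shepard exponent is $1+\sqrt5$.
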